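\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Element-wise learning rates attain Nesterov's rate up to logarithms for smooth convex functions with Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers with element-wise learning rates move each coordinate only against its current partial derivative. We show that this restriction is compatible with acceleration. For convex functions with Lipschitz gradient and Lipschitz Hessian, we construct randomized nonnegative element-wise learning rates for which, with high probability, the error of the $n$th iterate is $O(n^{-2})$ for every $n$ up to a given horizon $N$. The bound loses only a polylogarithmic factor in $N$, the dimension and the inverse failure probability. It holds in every coordinate system and needs no sparsity or strong convexity. The method is given the two Lipschitz constants and a bound on the initial distance to a minimizer, and it evaluates gradients only at its iterates. We also prove that no rule for a single nonnegative step size, even an adaptive and randomized one, gives such a bound for all iterates on this class with an exponent above $3/2$.
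\end{abstract}

\section{Introduction}
Many optimizers used in machine learning give every parameter its own learning rate. For the unconstrained problem
\begin{equation}\label{minP}
\min_{x\in\R^m} f(x),
\end{equation}
their update has the form
\begin{equation}\label{scheme}
x_i^{n+1}=x_i^n-\eta_i^n\,\partial_i f(x^n),\qquad \eta_i^n\ge0,\quad i=1,\dots,m,
\end{equation}
where the rates may depend on everything observed so far. AdaGrad \cite{DHS} is of this form, and so are the cautious optimizers of \cite{LCLL} without weight decay.

Such schemes also come from energy-stable discretizations of the gradient flow $dx/dt=-\nabla f(x)$. Auxiliary variable techniques such as the scalar auxiliary variable (SAV) approach \cite{SXY} led to AEGD \cite{LT} and to the relaxed SAV optimizer \cite{LSZ}. Zhang, Zhang, Shen and Lin \cite{ZZSL} introduced the element-wise version E-RSAV, which has the form \eqref{scheme} when its splitting operator is diagonal. They proved that it dissipates a modified energy, and their experiments showed large gains over a single learning rate. Their convergence factor under the Polyak--\L ojasiewicz (PL) inequality, however, is no better than that of gradient descent, and their accelerated rate is restricted to one variable. This raises the question of how fast \eqref{scheme} can be in high dimension, and whether many learning rates are provably better than one.

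Much is known about a single step size. For convex functions with Lipschitz gradient, Nesterov's method has the optimal rate $n^{-2}$ \cite{N83,N04}. Predetermined step sizes reach the silver exponent $\log_2(1+\sqrt2)\approx1.272$ \cite{AP,GSW}, and no more \cite{YL,JH}. If the bound must hold at every iterate \cite{KS,TFZH}, their optimal exponent is about $1.119$ \cite{ZLDC,JH}. Adaptive step sizes reach $51/40$ \cite{Ad}, and random ones also exceed the silver exponent \cite{Ra}. Full acceleration by step sizes is known for quadratics \cite{Y} and for separable strongly convex functions \cite{AP2}. With a Lipschitz Hessian, adaptive step sizes speed up the search for stationary points of nonconvex functions \cite{HJ}. For element-wise rates, a prominent goal has been to compete with gradient descent under the best fixed diagonal preconditioner \cite{KPSH}.

We prove that \eqref{scheme} reaches the exponent $2$ when the Hessian is also Lipschitz. This class is smaller than the one in the silver results. It contains logistic regression, log-sum-exp functions and smoothed total variation energies, whenever they have a minimizer. To our knowledge, no bound of this kind with polylogarithmic dependence on $m$ has appeared for this class.

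The difficulty is that an accelerated method asks some coordinates to move uphill, which \eqref{scheme} forbids. Moving only the other coordinates changes the gradient and may release just a few more, so a long cascade can follow. We shorten it by pushing a suitable set of blocked coordinates slightly \emph{away} from their target. That direction is allowed, and curvature then reverses many signs at once.

Our main results are the following.
\begin{enumerate}
\item We give a randomized steering procedure that replaces the extrapolation of Nesterov's method by polylogarithmically many steps of \eqref{scheme} (Theorem~\ref{thm:steer}).
\item For convex $f$ with $L$-Lipschitz gradient, $M$-Lipschitz Hessian and $\|x^0-x^*\|\le R$, the resulting method dissipates a modified energy from cycle to cycle with high probability, and
\[
f(x^n)-f^*\le \widetilde O\big((LR^2+MR^3)/n^2\big)\quad\text{for all }1\le n\le N
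\]
(Theorems~\ref{thm:energy} and~\ref{thm:main}). Here $\widetilde O$ hides logarithmic factors.
\item If $f$ also satisfies the PL inequality with a known constant $\mu$, the factor $L/\mu$ in the linear rate improves to $\widetilde O(\sqrt{L/\mu})$, at an additive cost of $\widetilde O(\sqrt{MR/\mu})$ steps (Corollary~\ref{cor:PL}).
\item On the class with $L=M=R=1$, a scalar step size rule that guarantees $f(x^n)-f^*\le K/n^2$ for all $n\le N$ must have $K=\Omega(\sqrt N)$ (Theorem~\ref{thm:scalar}).
\end{enumerate}
These are complexity results in exact arithmetic. The constants and powers of logarithms are large, and we make no claim of practical efficiency. The learning rates are computed from an auxiliary vector that accumulates gradients. They can be zero or very large, although the steps themselves are short.

Section~2 describes the algorithms and Section~3 analyzes them. Section~4 proves the lower bound for scalar step sizes, and Section~5 concludes.

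\section{The steering and accelerated element-wise algorithms}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\odot$ for the element-wise product, and $\one_P$ for the indicator vector of a set $P$. We put $v_P=v\odot\one_P$. The letter $C$ denotes absolute constants.

\begin{definition}
For $L,R>0$ and $M\ge0$, a pair $(f,x^0)$ belongs to $\mathcal F(L,M,R)$ if $f\in C^2(\R^m)$,
\[
0\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|\quad\text{for all }x,y,
\]
and $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. We put $f^*=f(x^*)$.
\end{definition}

Throughout Sections 2 and 3, $(f,x^0)\in\mathcal F(L,M,R)$. Given a horizon $N$ and a failure probability $\beta\in(0,1)$, we set
\begin{equation}\label{param}
\begin{gathered}
\ell=400+2\lceil\log_2(mN/\beta)\rceil,\qquad J=100\ell^2,\qquad \alpha=1000J^2,\\
\rho=\frac1{12\alpha\ell^2},\qquad T=300\alpha^2\ell^3,\qquad \zeta=2^{-7\ell}.
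\end{gathered}
\end{equation}
Each of $m$, $N/\beta$ and $T$ is at most $2^{\ell/2}$.

\subsection{Admissible moves}
A vector $\Delta$ is \emph{admissible} at $x$ if $\Delta_i\,\partial_if(x)<0$ whenever $\Delta_i\ne0$. To \emph{move by} $\Delta$ is to replace $x_i$ by
\begin{equation}\label{move}
x_i+(1-\zeta U_i)\Delta_i,\qquad i=1,\dots,m,
\end{equation}
where the $U_i$ are fresh independent uniform variables on $[0,1]$. A move by an admissible vector is one step of \eqref{scheme} and costs one gradient. All our steps are such moves.

A coordinate whose partial derivative vanishes cannot move at all. The random factor in \eqref{move} makes this harmless.

\begin{lemma}\label{lem:zero}
Almost surely the following holds for all $n$ and $i$. If coordinate $i$ has moved before time $n$ and $\partial_if(x^n)=0$, then row $i$ of $\nabla^2f(x^n)$ is zero.
\end{lemma}
\begin{proof}
Let $E_n$ be the set of coordinates moved before time $n$. On the event $E_n=E$, the other coordinates have their initial values. We claim that, on this event, the law of $(x_i^n)_{i\in E}$ is absolutely continuous on $\R^E$.

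Assume the claim at time $n$, and restrict further to the event that the next displacement has support $D$. The coordinates in $E\setminus D$ keep their absolutely continuous joint law. Conditionally on the past, the new coordinates in $D$ have a joint density. By Fubini's theorem the law on $\R^{E\cup D}$ is absolutely continuous. There are finitely many pairs $(E,D)$, so the claim follows by induction.

Since $\partial_if$ is nondecreasing in $x_i$, the set $\{\partial_if=0,\ \partial_{ii}f>0\}$ meets each line parallel to the $i$th axis in at most one point. For $i\in E$ it is therefore a null set in $\R^E$. Finally, a positive semi-definite matrix with a zero diagonal entry has a zero row.
\end{proof}

\subsection{Search for a set with large curvature}
Let $H$ be a positive semi-definite matrix on an index set $I$, which is partitioned into $I^+$ and $I^-$. Write $H_S$ for the principal submatrix on $S$. Algorithm~\ref{alg:search} uses approximate products with $H$ to find a set $P$, contained in one of the two classes, for which $(\one_P,H\one_P)$ is large. It combines the randomly started power method \cite{KW} with the removal of heavy coordinates. The removal step and its trace potential are adapted from spectral filters in robust statistics \cite{DHL,DKPP}.

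\begin{algorithm}[ht]
\caption{Search}\label{alg:search}
\begin{algorithmic}
\STATE \textbf{Given} $I=I^+\cup I^-$ and approximate products with $H$, set $S=I$.
\FOR{$j=1,\dots,J$, as long as $S\neq\emptyset$}
\STATE Draw $\xi$ uniformly from the unit sphere of $\R^S$
\STATE Compute $\tilde u\approx H_S^{3\ell}\xi$ by $3\ell$ successive products
\STATE For each of the four sets $P=\{i\in S\cap I^\pm:\tilde u_i>0\}$, $\{i\in S\cap I^\pm:\tilde u_i<0\}$, compute $q(P)\approx(\one_P,H\one_P)$ by one product
\STATE Remove $Z=\{i\in S:\ 2\|\tilde u\|_1|\tilde u_i|\ge\|\tilde u\|^2\}$ from $S$
\ENDFOR
\RETURN the set $P$ with the largest computed value $q=q(P)$, and $q$
\end{algorithmic}
\end{algorithm}

\subsection{Steering toward a target}\label{sec:steer}
Let $\bar x$ be the current iterate and $y$ a target. We do not try to reach $y$. For acceleration it suffices to reach a point $x$ at which $(\nabla f(x),x-y)$ has a small upper bound. A condition of this type underlies accelerated methods with line search \cite{NGGD}.

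If $\bar x=y$, steering returns $\bar x$. Otherwise put $d=\bar x-y$ and $r=\|d\|$, and let $W_1$ be the support of $d$. We work with
\[
F(w)=f(y+d\odot w),\qquad w\in\R^{W_1}.
\]
The current point is $w=\one$ and the target is $w=0$. Admissibility and \eqref{move} have the same form in $w$ as in $x$. For all $w,w',u,v$,
\begin{equation}\label{Fbounds}
\begin{aligned}
|(u,\nabla^2F(w)v)|&\le Lr^2\|u\|_\infty\|v\|_\infty,\\
|(u,(\nabla^2F(w)-\nabla^2F(w'))v)|&\le Mr^3\|w-w'\|_\infty\|u\|_\infty\|v\|_\infty .
\end{aligned}
\end{equation}
We use the tolerances
\begin{equation}\label{tol}
\omega=Mr^3+2^{-\ell}Lr^2,\qquad \delta=400\,\alpha\omega/\rho\le C\ell^{10}\omega .
\end{equation}

\begin{algorithm}[ht]
\caption{Steering}\label{alg:steer}
\begin{algorithmic}
\STATE \textbf{Given} $\bar x\ne y$, set $w=\one$ and let the waiting set be $W=W_1$.
\LOOP
\STATE \emph{Probe:} Set $I^\pm=\{i\in W:\pm\partial_iF(w)>0\}$ and $I=I^+\cup I^-$. If $I=\emptyset$, return the current point. Otherwise obtain $(P,q)$ from Algorithm~\ref{alg:search} with $H=\nabla^2F(w)_I$
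\STATE \emph{Test:} Set $g=\nabla F(w)$ and $V=\sum_{i\in W}w_i\max(g_i,0)$. If $\sum_{i\in W}w_ig_i\le\delta$, return the current point
\STATE \emph{Push:} If $\emptyset\ne P\subset I^-$ and $V\le\rho q/4$, move by $\rho\one_P$
\STATE \emph{Settle:} Set $B=\{i\in W:\partial_iF(w)>0\}$, move by $-w_B$, and remove $B$ from $W$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:steer}, $w$ always denotes the current point, and $H$ is fixed at the start of each pass through the loop. We call such a pass a \emph{round}. If more than $T$ rounds or more than $6\alpha\ell$ pushes are called for, the whole method \emph{aborts} and all later learning rates are zero.

The products with $H$ are computed by moves. At the start of the round put
\[
\tau=2^{-8\ell}\min\Big\{1,\ \min_{i\in I}\frac{|\partial_iF(w)|}{Lr^2}\Big\}.
\]
Any $v\in\R^I$ can be written as $v'-v''$, where $v'$ and $v''$ are admissible and have disjoint supports. If $v'\ne0$, we move by $\tau v'/\|v'\|$. The change of $\nabla F$ on $I$, multiplied by $\|v'\|/\tau$, is our approximation of $Hv'$. We treat $v''$ in the same way and subtract.

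A round has at most $2J(3\ell+4)<2^\ell$ probing moves. Together they change $w$ by less than $2^\ell\tau\le2^{-7\ell}$ in the maximum norm. By \eqref{Fbounds}, no partial derivative with index in $I$ changes sign during them. Hence the probing moves and the push are admissible. Again by \eqref{Fbounds}, the error in each product is at most
\begin{equation}\label{proderr}
2(2^{-7\ell}Mr^3+\zeta Lr^2)\|v\|\le2^{-6\ell}\cdot2\omega\|v\| .
\end{equation}

Over all rounds, the pushes raise a coordinate by at most $6\alpha\ell\rho=1/(2\ell)$. The probes change it by at most $T2^{-7\ell}\le1/(2\ell)$. At all times, therefore,
\begin{equation}\label{box}
\tfrac12\le w_i\le1+\tfrac1\ell\quad(i\in W),\qquad 0\le w_i\le2\zeta\quad(i\in W_1\setminus W).
\end{equation}
In particular the settling moves are admissible.

\subsection{The accelerated element-wise scheme}
We insert steering into Nesterov's scheme \cite{N83,N04}. Let
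\[
\bar L=C_0\ell^{14}(L+MR),\qquad a_k=\frac{k}{2\bar L},\qquad A_k=\frac{k(k+1)}{4\bar L},\qquad \theta_k=\frac{a_k}{A_k}=\frac2{k+1},
\]
where the absolute constant $C_0\ge2$ is fixed in \eqref{C0}.

\begin{algorithm}[ht]
\caption{Accelerated element-wise descent}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Given} $x^0,L,M,R,N,\beta$, set $\bar x^0=z^0=x^0$.
\FOR{cycles $k=1,\dots,N$}
\STATE Set $y^k=(1-\theta_k)\bar x^{k-1}+\theta_kz^{k-1}$
\STATE Steer from $\bar x^{k-1}$ toward $y^k$, call the result $\hat x^k$, and set $g^k=\nabla f(\hat x^k)$
\STATE Move by $-g^k/\bar L$ and call the result $\bar x^k$
\STATE Update $z^k=z^{k-1}-a_kg^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterates $x^1,x^2,\dots$ are the points reached after \emph{every} move, including the probes. No gradient is evaluated anywhere except at $x^0$ and these points. The method stores $O(m)$ numbers.

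\section{Convergence analysis of the element-wise scheme}

\subsection{Lower bound for the curvature found by the search}

\begin{lemma}\label{lem:search}
Let $|I|\le m$ and $\Lambda=\max_{\|s\|_\infty\le1}(s,Hs)>0$. Suppose each product $Hv$ is computed with an error of norm at most $2^{-6\ell}\Lambda\|v\|$. Then, with probability at least $1-2^{-\ell}$, Algorithm~\ref{alg:search} returns $(P,q)$ with
\[
q\ge\Lambda/\alpha,\qquad |(\one_P,H\one_P)-q|\le q/100 .
\]
\end{lemma}
\begin{proof}
Put $k=3\ell$. For a pass of the loop write $\lambda=\|H_S\|$ and $u=H_S^k\xi$. Call the pass \emph{live} if $\lambda>\Lambda/(4m)$. Since $\lambda$ does not increase, the live passes come first. In a live pass, induction on the number of products gives
\begin{equation}\label{uerr}
\|\tilde u-u\|\le(\lambda+2^{-6\ell}\Lambda)^k-\lambda^k\le2^{-4\ell}\lambda^k .
\end{equation}
The definition of $Z$ gives
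\begin{equation}\label{Z}
\|\tilde u_Z\|^2\ge\tfrac12\|\tilde u\|^2,\qquad |Z|\,\|\tilde u\|^2\le2\|\tilde u\|_1^2 .
\end{equation}

First we show that the live passes end. Condition on the start of a live pass, and put
\[
\sigma_i^2=\E u_i^2=(H_S^{2k})_{ii}/|S|,\qquad \sigma^2=\sum_{i\in S}\sigma_i^2\ge\lambda^{2k}/m .
\]
By \eqref{uerr} and \eqref{Z}, $\|u\|/\sqrt2\le\|u_Z\|+\sigma/50$. Minkowski's inequality then gives $\E\|u_Z\|^2\ge4\sigma^2/9$. Since $\E u_i^4\le3\sigma_i^4$, two applications of the Cauchy--Schwarz inequality yield
\[
\tfrac49\sigma^2\le\sqrt3\sum_i\sigma_i^2\,\mathbb P(i\in Z)^{1/2}\le\sqrt3\,\sigma\Big(\E\sum_{i\in Z}\sigma_i^2\Big)^{1/2}.
\]
Hence $\E\sum_{i\in Z}\sigma_i^2\ge\sigma^2/16$. Jensen's inequality gives $(v,H_Sv)^{2k}\le(v,H_S^{2k}v)$ for unit vectors $v$. Summing over an orthonormal eigenbasis of $H_{S\setminus Z}$, we obtain
\[
\tr H_{S\setminus Z}^{2k}\le\sum_{i\in S\setminus Z}(H_S^{2k})_{ii},
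\qquad\text{so}\qquad
\E\tr H_{S\setminus Z}^{2k}\le\tfrac{15}{16}\tr H_S^{2k}.
\]
Initially the trace is at most $m\Lambda^{2k}$. By Markov's inequality, the probability that $\lambda>\Lambda/(4m)$ after $J$ passes is at most $(15/16)^Jm(4m)^{2k}\le2^{-\ell-1}$.

Next we show that every live pass gives a good sign vector. For a unit vector $v$ we have $\mathbb P(|(v,\xi)|\le t)\le t\sqrt m$. Apply this to a top eigenvector of $H_S$. Outside an event of probability $J2^{-3\ell}\sqrt m\le2^{-\ell-1}$, all live passes have $\|u\|\ge2^{-3\ell}\lambda^k$. Let $u'=H_S^{k-1}\xi$. Splitting the spectrum at $\lambda/2$ gives
\[
(u',H_Su')\le\frac2\lambda\|u\|^2+\Big(\frac\lambda2\Big)^{2k-1}\le\frac4\lambda\|u\|^2 .
\]
Let $s=\operatorname{sign}\tilde u$. By \eqref{uerr}, $\|\tilde u-u\|_1\le\|u\|/100$. Hence $\|\tilde u\|\ge0.99\|u\|$ and $(s,u)\ge0.98\|\tilde u\|_1$. With \eqref{Z} we find
\begin{equation}\label{signvec}
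(s,H_Ss)\ge\frac{(s,u)^2}{(u',H_Su')}\ge\frac{\lambda\|\tilde u\|_1^2}{5\|\tilde u\|^2}\ge\frac{\lambda|Z|}{10}.
\end{equation}

Finally, split a maximizer in the definition of $\Lambda$ over the sets $Z_j$ removed in live passes and the remaining set. The triangle inequality for the seminorm $(s,Hs)^{1/2}$ gives
\[
\sqrt\Lambda\le\sum_{j\text{ live}}\sqrt{\lambda_j|Z_j|}+\tfrac12\sqrt\Lambda .
\]
By \eqref{signvec}, some pass has $(s,H_Ss)\ge\Lambda/(40J^2)$. This $s$ is a signed sum of the indicators of the four sets of that pass. So one of them has $(\one_P,H\one_P)\ge\Lambda/(640J^2)$. Every value $q(P)$ has error at most $2^{-6\ell}m\Lambda\le\Lambda/(100\alpha)$, and both conclusions follow.
\end{proof}

\subsection{Dissipation of the curvature of the waiting set}

\begin{theorem}\label{thm:steer}
Suppose that every coordinate in which $\bar x$ and $y$ differ has moved before, and let $r=\|\bar x-y\|$. With conditional probability at least $1-2^{-\ell/2}$ given the past, steering does not abort. It then returns, after at most $C\ell^{14}$ moves, a point $x$ with
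\begin{align}
(\nabla f(x),x-y)&\le C\ell^{10}(Mr^3+2^{-\ell}Lr^2)+2\zeta r\|\nabla f(x)\|,\label{steer1}\\
\|x-y\|&\le(1+1/\ell)\,r .\label{steer2}
\end{align}
All its iterates lie within distance $r$ of $\bar x$.
\end{theorem}
\begin{proof}
We may assume $r>0$. There are at most $T(2J(3\ell+4)+2)\le C\ell^{14}$ moves. The distance bounds follow from \eqref{box}. Since $(\nabla f(x),x-y)=(\nabla F(w),w)$, the bound \eqref{steer1} follows from the stopping test, \eqref{tol} and \eqref{box}. It remains to exclude an abort.

Let $G=\nabla^2F(\one)$. For $X\subset W_1$ define
\[
\Gamma(X)=\max\{(s,Gs):\ \|s\|_\infty\le1,\ \operatorname{supp}s\subset X\}.
\]
For disjoint $X$ and $Y$, we can choose the relative sign of their maximizers so that the cross term is nonnegative. Thus
\begin{equation}\label{super}
\Gamma(X\cup Y)\ge\Gamma(X)+\Gamma(Y).
\end{equation}
Let $W_t$ be the waiting set at the start of round $t$, let $B_t$ be the set settled in that round, and put $\Gamma_t=\Gamma(W_t)$. Then
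\begin{equation}\label{decay}
\Gamma_{t+1}\le\Gamma_t-\Gamma(B_t),\qquad \Gamma_1\le Lr^2\le2^\ell\omega .
\end{equation}
All points visited lie in $[0,2]^{W_1}$. By \eqref{Fbounds}, replacing the Hessian at any point of this cube by $G$ changes $(u,\nabla^2F\,v)$ by at most $Mr^3\|u\|_\infty\|v\|_\infty$.

\emph{Step 1: a bound on $V$.} Consider the test in a round $t\ge2$, and put $X=\{i\in W_t:g_i>0\}$. Let $g'$ be the gradient just before the previous settling move. Then $g'\le0$ on $W_t$. Since that time, $w$ has changed by a vector on $B_{t-1}$ of maximum norm at most $2$, and by probes of total maximum norm at most $2^{-7\ell}$. Therefore
\begin{equation}\label{V}
\begin{aligned}
V\le(g-g',w_X)&\le4\sqrt{\Gamma(B_{t-1})\Gamma(X)}+4\omega\\
&\le2\Gamma(B_{t-1})+2\Gamma(X)+4\omega .
\end{aligned}
\end{equation}
By \eqref{super}, $V\le2\Gamma_{t-1}+4\omega$. So if $\Gamma_{t-1}\le\delta/3$, the algorithm returns in round $t$ at the latest.

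\emph{Step 2: the search succeeds.} Call round $t$ \emph{large} if $\Gamma_t>\delta/3$. By Lemma~\ref{lem:zero}, the rows of the Hessian with indices in $W_t\setminus I$ vanish at the start of the round. In a large round, the number $\Lambda$ of Lemma~\ref{lem:search} therefore satisfies
\[
\Lambda\ge\Gamma_t-\omega\ge0.99\,\Gamma_t\ge2\omega .
\]
By \eqref{proderr} that lemma applies. Its conclusion holds in all large rounds with probability at least $1-T2^{-\ell}\ge1-2^{-\ell/2}$, and we assume this from now on. With \eqref{tol}, every large round then has
\begin{equation}\label{q}
q\ge0.99\,\Gamma_t/\alpha,\qquad \omega\le\rho q/100,\qquad 0.98\,q\le(\one_P,G\one_P)\le1.02\,q .
\end{equation}

\emph{Step 3: progress.} Consider a large round that does not return. There are three cases.

If $P\subset I^+$, there is no push and $P\subset B_t$. Hence $\Gamma(B_t)\ge0.98\,q$.

If $P\subset I^-$ and $V>\rho q/4$, there is no push and $B_t=X$. For $t\ge2$, \eqref{V} and \eqref{q} give $\Gamma(B_{t-1})+\Gamma(B_t)\ge\rho q/10$.

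Otherwise there is a push. Since the test failed, $\sum_{i\in W_t}w_i\max(-g_i,0)\le V$. As $w_i\ge1/2$, this gives
\[
(g,\one_P)\ge-2V\ge-\rho q/2 .
\]
Let $g^+$ be the gradient after the push. For $\|u\|_\infty\le1$,
\[
|(g^+-g,u)-\rho(u,G\one_P)|\le\rho(Mr^3+\zeta Lr^2)\le\rho q/100 .
\]
Taking $u=\one_P$ gives $(g^+,\one_P)\ge0.47\rho q$. Put $Q=P\cap B_t$. We have $g^+\le0$ on $P\setminus Q$ and $g<0$ on $Q$. Thus
\[
0.47\rho q\le(g^+-g,\one_Q)\le\rho\sqrt{1.02\,q\,\Gamma(B_t)}+\rho q/100 ,
\]
and so
\begin{equation}\label{push}
\Gamma(B_t)\ge q/5\ge\Gamma_t/(6\alpha).
\end{equation}
This gain does not depend on the size $\rho$ of the push, which is why small pushes suffice.

\emph{Step 4: counting.} By \eqref{decay} and \eqref{push}, $5\alpha\ell$ pushes in large rounds would reduce $\Gamma_t$ to at most $e^{-5\ell/6}2^\ell\omega\le\delta/3$. So there are no more such pushes than that. By Step 1, at most one push occurs in a round that is not large. The limit $6\alpha\ell$ is therefore respected.

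In each of the three cases, for $t\ge2$,
\[
\Gamma_{t-1}-\Gamma_{t+1}\ge\Gamma(B_{t-1})+\Gamma(B_t)\ge\frac{\rho}{12\alpha}\Gamma_{t+1}.
\]
Since $12\alpha/\rho=144\alpha^2\ell^2$, the quantity $\Gamma_t$ is at least halved by every $288\alpha^2\ell^2$ large rounds. By \eqref{decay} and Step 1, the algorithm returns by round $288\alpha^2\ell^3+2\le T$.
\end{proof}

\subsection{Dissipation of the modified energy}
For $0\le k\le N$ define
\[
\mathcal E^k=A_k\big(f(\bar x^k)-f^*\big)+\frac12\|z^k-x^*\|^2+\frac{R^2}{2\ell}\sum_{j=k+1}^N\frac1j .
\]

\begin{theorem}\label{thm:energy}
Let $(f,x^0)\in\mathcal F(L,M,R)$. With probability at least $1-\beta$, Algorithm~\ref{alg:main} does not abort, and for $1\le k\le N$,
\begin{equation}\label{energy}
\mathcal E^k\le\mathcal E^{k-1}\le R^2,\qquad r_k:=\|\bar x^{k-1}-y^k\|\le200\,\ell R/k .
\end{equation}
\end{theorem}
\begin{proof}
If coordinate $i$ has not moved before cycle $k$, then $g_i^j=0$ for all $j<k$. In that case $\bar x_i^{k-1}=z_i^{k-1}=y_i^k=x_i^0$. So Theorem~\ref{thm:steer} applies in every cycle. Its conclusions hold in all $N$ cycles with probability at least $1-N2^{-\ell/2}\ge1-\beta$.

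We argue by induction on this event. Clearly $\mathcal E^0\le R^2$. Suppose $\mathcal E^j\le R^2$ for $j<k$, so that $\|z^j-x^*\|\le2R$. Put $D_j=\|\bar x^j-x^*\|$. For $1\le j\le k$ we have $r_j\le\theta_j(D_{j-1}+2R)$, and \eqref{steer2} gives
\[
\|\hat x^j-x^*\|\le(1-\theta_j)D_{j-1}+2\theta_jR+(1+1/\ell)r_j\le(1+\theta_j/\ell)D_{j-1}+5\theta_jR .
\]
The map $x\mapsto x-\nabla f(x)/\bar L$ is nonexpansive and fixes $x^*$. Hence $D_j\le(1+\zeta)\|\hat x^j-x^*\|$. Since $\sum_{j\le N}\theta_j\le2\ell$, both distances are at most
\[
e^2(1+\zeta)^N(1+10\ell)R\le90\,\ell R .
\]
This proves the bound on $r_k$ and shows that $\|g^k\|\le90\,\ell LR$. We insert both bounds in \eqref{steer1} and use $2^{-\ell}\le1/k$. The result is
\begin{equation}\label{C0}
(g^k,\hat x^k-y^k)\le C_0\ell^{13}(L+MR)\frac{R^2}{k^3}=\frac{\bar LR^2}{\ell k^3},
\end{equation}
where $C_0\ge2$ is an absolute constant. The estimates that lead to it do not depend on the value of $\bar L\ge2L$.

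The gradient move has learning rates in $[(1-\zeta)/\bar L,1/\bar L]$. By $L$-smoothness,
\[
f(\bar x^k)\le f(\hat x^k)-\|g^k\|^2/(2\bar L).
\]
Convexity and the definition of $y^k$ give
\[
A_k\big(f(\hat x^k)-f^*\big)-A_{k-1}\big(f(\bar x^{k-1})-f^*\big)\le A_k(g^k,\hat x^k-y^k)+a_k(g^k,z^{k-1}-x^*).
\]
The update of $z^k$ gives
\[
a_k(g^k,z^{k-1}-x^*)=\tfrac12\|z^{k-1}-x^*\|^2-\tfrac12\|z^k-x^*\|^2+\tfrac12a_k^2\|g^k\|^2 .
\]
We combine these three relations with $a_k^2\le A_k/\bar L$, $A_k\le k^2/(2\bar L)$ and \eqref{C0}, and obtain
\[
\mathcal E^k-\mathcal E^{k-1}\le A_k(g^k,\hat x^k-y^k)-\frac{R^2}{2\ell k}\le0 .\qedhere
\]
\end{proof}

\subsection{Convergence rate of the original energy}

\begin{theorem}\label{thm:main}
Let $(f,x^0)\in\mathcal F(L,M,R)$, $N\ge1$ and $\beta\in(0,1)$, and let $\ell$ be given by \eqref{param}. The iterates of Algorithm~\ref{alg:main} have the form \eqref{scheme}. With probability at least $1-\beta$ they satisfy, for all $1\le n\le N$,
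\begin{equation}\label{rate}
f(x^n)-f^*\le C\ell^{42}\,\frac{LR^2+MR^3}{n^2},\qquad \|x^n-x^{n-1}\|\le C\ell^{15}\,\frac Rn .
\end{equation}
\end{theorem}
\begin{proof}
All moves are admissible, which gives \eqref{scheme}. On the event of Theorem~\ref{thm:energy} we have $f(\bar x^k)-f^*\le R^2/A_k\le4\bar LR^2/k^2$.

The first cycle consists of the gradient move alone. In a cycle $k\ge2$, every steering iterate $x$ lies within distance $r_k$ of $\bar x^{k-1}$. By smoothness and the inequality $\|\nabla f\|^2\le2L(f-f^*)$,
\[
f(x)-f^*\le2\big(f(\bar x^{k-1})-f^*\big)+Lr_k^2\le C\bar LR^2/k^2 .
\]
The steering moves have length at most $2r_k$. The gradient move has length at most $\|g^k\|/\bar L\le CR/k$. Each cycle has between $1$ and $C\ell^{14}$ moves, so $x^n$ is produced in a cycle $k$ with $n/(C\ell^{14})\le k\le n$. This proves \eqref{rate}.
\end{proof}

\begin{remark}
The exponent $2$ cannot be improved when $m$ may grow with $n$. Nesterov's tridiagonal quadratic in dimension $2n+1$ has $M=0$. Started at the origin, any scheme \eqref{scheme} changes only its first $n$ coordinates in $n$ steps. The error is then at least $3LR^2/(32(n+1)^2)$ with $R=\|x^*\|$; see the proof of \cite[Theorem~2.1.7]{N04}.
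\end{remark}

The next result concerns convex functions that satisfy the PL inequality, the condition used in \cite{ZZSL}.

\begin{corollary}\label{cor:PL}
Let $(f,x^0)\in\mathcal F(L,M,R)$, and suppose that $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$ for a known $\mu\in(0,L]$. For $\epsilon\in(0,1/2)$, restarts of Algorithm~\ref{alg:main} reach $f(x^n)-f^*\le\epsilon\mu R^2$ with probability at least $1-\beta$ after
\[
n=\widetilde O\Big(\sqrt{MR/\mu}+\sqrt{L/\mu}\,\log(1/\epsilon)\Big)
\]
steps of the form \eqref{scheme}. Here $\widetilde O$ hides powers of the logarithms of $m$, $(L+MR)/\mu$, $1/\beta$ and $\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
The PL inequality implies $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}f)^2$ \cite{KNS}. Run stages $j=0,\dots,\lceil\log_4(1/\epsilon)\rceil$ with $R_j=2^{-j}R$, and divide $\beta$ equally among them. Suppose stage $j$ starts within distance $R_j$ of a minimizer. By \eqref{rate}, it reaches the error $\mu R_j^2/8$ in $\widetilde O(\sqrt{(L+MR_j)/\mu})$ steps. The distance to a minimizer is then at most $R_{j+1}$. Summing over $j$ completes the proof.
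\end{proof}

\section{Lower bound for scalar step sizes}
A \emph{scalar rule} generates $x^{n+1}=x^n-h_n\nabla f(x^n)$ with $h_n\ge0$. The step $h_n$ may depend measurably on $N$, on a random seed, and on the points $x^0,\dots,x^n$ together with the values, gradients and Hessians of $f$ there.

We show that no scalar rule satisfies a bound like \eqref{rate}. Fast progress that is stable on a quadratic needs long steps, and a long step can overshoot into a region of higher curvature. The overshoot argument follows the idea used for predetermined schedules in \cite{KS}; see also \cite{TFZH}.

\begin{theorem}\label{thm:scalar}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $m=N+3$ and $p\in[3/2,2]$. Suppose that, for each $(f,x^0)\in\mathcal F(1,1,1)$, a scalar rule satisfies
\begin{equation}\label{claim}
f(x^n)-f^*\le Kn^{-p}\quad\text{for all }1\le n\le N
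\end{equation}
with probability at least $2/3$. Then $K\ge cN^{p-3/2}$.
\end{theorem}
\begin{proof}
Suppose not. After increasing $K$, we may assume $K=cN^{p-3/2}$, with $c\le1$ chosen below. Put
\[
\gamma=8KN^{-p}=8cN^{-3/2},\qquad n_0=\lceil N^{3/10}\rceil,\qquad v_n=4(Kn^{-p})^{1/3}.
\]
For $n\ge n_0$ and large $N$ we have $Kn^{-p}\le N^{-1/10}$ and $v_n\le4N^{-1/30}\le1$.

Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''(t)=\min(1,\max(t,0))$. For $0<b\le1/2$ define
\[
f_b(s,u)=-\gamma s+\psi(s-b)+\frac12\sum_{i=1}^{N+2}\lambda_iu_i^2,\qquad
1-2\lambda_i=\cos\frac{(2i-1)\pi}{2(N+2)} .
\]
Start at $s^0=0$ and $u_i^0=(2(N+2))^{-1/2}$. The minimizer is $(b+\sqrt{2\gamma},0)$, so these problems belong to $\mathcal F(1,1,1)$ for large $N$. Fix a seed for which \eqref{claim} holds on $f_{1/2}$, and let $h_n$ and $(s^n,u^n)$ denote this run.

We first bound the steps. We have $u_i^n=u_i^0\prod_{j<n}(1-h_j\lambda_i)$. Expand in Chebyshev polynomials:
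\[
\lambda\prod_{j<n}(1-h_j\lambda)=\sum_{k=0}^{n+1}c_k\mathsf T_k(1-2\lambda).
\]
For $n_0\le n\le N$, discrete orthogonality at the nodes $\lambda_i\in(0,1)$ gives
\[
\tfrac18\sum_kc_k^2\le\tfrac12\sum_i\lambda_i(u_i^n)^2\le Kn^{-p}\le1 .
\]
We evaluate the expansion at $\lambda=-t<0$ and use $\mathsf T_k(1+2t)\le e^{2k\sqrt t}$. This yields
\begin{equation}\label{cheb}
\prod_{j<n}(1+h_jt)\le t^{-1}\sqrt{8(n+2)}\;e^{2(n+1)\sqrt t}.
\end{equation}
The choice $n=n_0$, $t=n_0^{-2}$ gives
\begin{equation}\label{early}
\gamma\sum_{j<n_0}h_j\le C\gamma n_0^{9/2}\le CN^{-3/20}.
\end{equation}

Now take $\nu=2^jn_0<N$. We use $\min(x,1)\le\log_2(1+x)$ for $x\ge0$, and \eqref{cheb} with $t=\gamma/v_\nu$ at time $\min(2\nu,N)$. For $N$ large in terms of $c$,
\[
\sum_{\nu<n\le\min(2\nu,N)}\min(\gamma h_{n-1},v_n)\le Cv_\nu\log N+C\nu\sqrt{\gamma v_\nu}.
\]
The first term on the right decreases geometrically in $j$, and the second increases geometrically. Summing over $j$ gives
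\begin{equation}\label{late}
\sum_{n_0<n\le N}\min(\gamma h_{n-1},v_n)\le CN^{-1/30}\log N+Cc^{2/3}.
\end{equation}
We choose $c$ and then $N_0$ so that the right sides of \eqref{early} and \eqref{late} add up to at most $1/16$.

The bound \eqref{claim} at $n=N$ forces $s^N\ge3/8$. Until it exceeds $1/4$, the sequence $s^n$ increases by $\gamma h_{n-1}$ at step $n$. For $b\in(0,1/4]$, let $n(b)\le N$ be the first index with $s^{n(b)}\ge b$. By \eqref{early} and \eqref{late}, all $b$ outside a set of measure $1/16$ satisfy
\[
n=n(b)>n_0,\qquad s^n-b\ge v_n .
\]
Take such a $b$. Since $f_b=f_{1/2}$ on $\{s<b\}$, the run on $f_b$ with the same seed has the same iterates up to and including time $n$. We have $\gamma\le8Kn^{-p}$ and $v_n\le1$. By convexity in $s$,
\[
f_b(s^n,u^n)-\min f_b\ge\frac{v_n^3}6-\gamma v_n\ge\Big(\frac{64}6-8\Big)Kn^{-p}>Kn^{-p}.
\]
So this seed violates \eqref{claim} for at least three quarters of the values $b\in(0,1/4]$. Such seeds have probability at least $2/3$. By Fubini's theorem, the rule fails on some $f_b$ with probability at least $1/2$, a contradiction.
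\end{proof}

For $p=2$ and $m=N+3$, scalar rules therefore need $K\ge c\sqrt N$, whereas Theorem~\ref{thm:main} gives $K=O(\log^{42}N)$ with element-wise rates on the same class. Theorem~\ref{thm:scalar} concerns guarantees for all iterates. It is not a lower bound for the last iterate alone.

\section{Conclusions}
For convex functions with Lipschitz gradient and Lipschitz Hessian, randomized nonnegative element-wise learning rates attain the optimal rate $n^{-2}$ with high probability, up to logarithmic factors, at every iterate within a given horizon. No nonnegative scalar step size rule does so. The acceleration comes from small downhill pushes that reverse the signs of blocked coordinates, and it is certified by a modified energy.

The proof uses both randomization and the regularity of the Hessian, and we make no claim without them. The bounds also do not apply to the particular rates chosen by E-RSAV or AEGD. It would be interesting to reduce the logarithmic overhead, and to find a simple auxiliary variable rule with the same guarantee.

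\end{document}
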